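# The Price of Residual Anisotropy: Sharp Limits for Sliced Transport Certificates in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Zhang and Gao certify the quadratic transport cost on a $k$-dimensional residual space by a rescaled sliced Wasserstein distance. For a whitened, strongly log-concave source and an expanding Lipschitz Brenier map, they bound the relative loss by $O(\sqrt{\bar\delta})$, where $\bar\delta$ is the average anisotropy of the map. We determine how far this can be improved. The loss is in fact $O(\bar\delta)$, by an inequality whose constant is optimal. No bound vanishing with $\bar\delta$ holds if the source only satisfies a log-Sobolev inequality.

Our main result concerns arbitrary estimators. Let $k$ be large, $k\le n\le e^{k/500}$ and $n^{-1/4}\le\delta\le1$. Over pairs with $\bar\delta\le\delta$, every estimator using $n$ samples has worst-case relative error at least of order
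$$\delta\,\frac{\log(ek/\log n)}{\log n}.$$
For centered laws this rate is attained when the source is known or the Jacobian is uniformly close to a multiple of the identity. The case $\delta=1$ gives the minimax rate over the whole regular class. Thus slicing is rate-optimal at polynomial sample sizes, and no polynomial sample size removes a fixed anisotropy bias.

## 1 Introduction

An experiment identifies the law of each potential outcome but says nothing about their coupling. The smallest value of $\mathbb E\|Y(1)-Y(0)\|^2$ compatible with the two laws is their squared Wasserstein distance. When outcomes are high-dimensional, this endpoint is hard to estimate.

Wang, Zhang and Gao (2026), henceforth WZG, propose the conditioned subspace–slicing (CSS) certificate. It solves the transport problem on a small signal subspace and replaces $W_2^2$ by the lower bound $k\,\mathrm{SW}_2^2$ on the $k$-dimensional complement. Their Theorem 3.4 bounds the fraction of residual cost lost by $C\sqrt{\bar\delta}$. This is a population bias, so more data does not reduce it.

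It is natural to ask whether a better estimator could avoid the bias. The assumptions behind the theorem are strong, and between Gaussian laws polynomially many samples do suffice. We show that on the full class the bias is unavoidable at every polynomial sample size, and we find the rate at which larger samples reduce it.

The construction adds a random gradient field to a dilation. At each point the field is exactly an isotropic Gaussian vector, and its values at $n$ random points are almost independent. The target sample therefore looks like a sample from a slightly wider Gaussian. However, the field points in directions unrelated to the dilation, so the true transport cost exceeds that of the wider Gaussian.

Under the conditions stated in Section 2, the contributions are as follows.

- We replace $\sqrt{\bar\delta}$ by $\bar\delta$, through an inequality with an optimal constant and without the monotone regression hypothesis of WZG.
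- We construct log-Sobolev sources for which $\bar\delta$ is arbitrarily small but slicing loses a fixed fraction of the cost.
- We prove the lower bound $\delta\log(ek/\log n)/\log n$ for all estimators, and match it for known sources and for uniformly bounded anisotropy.

**Organization.** Section 2 defines the model. Section 3 states the results and their causal consequence. Appendix A contains the proofs.

### 1.1 Literature Review and Positioning

**Estimating transport costs.** Niles-Weed and Rigollet (2022), Manole and Niles-Weed (2024), and Kato and Wang (2026) give minimax lower bounds for Wasserstein distances and costs. Their classes impose no two-sided bound on the Brenier Jacobian. Hütter and Rigollet (2021) impose such bounds and estimate the map, with constants depending on the dimension. These results do not determine the risk for regular pairs when $n$ is subexponential in $k$. Our upper bound uses the semi-dual method of Hütter and Rigollet; see also Divol, Niles-Weed and Pooladian (2022).

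**Logarithmic rates.** The closest rate is due to Bizeul and Klartag (2025), who obtain $\log k/\log n$ for regression of a Lipschitz function under Gaussian design. Their data are paired and their target is a whole function. Our lower bound shows that this rate already governs one scalar, the transport cost. Our upper bound uses Hermite truncation, as theirs does, and transfers it to other sources by contraction, following Milman (2018).

**The sliced deficit.** WZG bound the deficit from above by a conditional Poincaré inequality, and our proof refines theirs. For a Gaussian source, our population bound also follows from the functional Gaussian isoperimetric inequality, in the form used by Schrott (2026). Han (2026; cited from memory and not used) studies the converse question of when a small deficit forces the map to be nearly a homothety.

## 2 Preliminaries

Let $k\ge2$, let $\gamma$ be the standard Gaussian law on $\mathbb R^k$, and let $\theta$ be uniform on the unit sphere. For $X\sim\alpha$, write $\alpha_\theta$ for the law of $\langle\theta,X\rangle$. Set
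$$W=W_2^2(\alpha,\beta),\qquad \mathsf{Def}_k(\alpha,\beta)=W-k\,\mathbb E_\theta W_2^2(\alpha_\theta,\beta_\theta)\ge0 .$$

Fix $0<a\le1<m<L$. The positive constants $c,C,k_0$ depend only on $(a,m,L)$.

**Assumption 2.1 (Regular residual pair).**

1. The source $\alpha$ has density $e^{-V}$, where $V\in C^2$ and $\nabla^2V\succeq aI$.
2. The target is $\beta=T_\#\alpha$, where $T=\nabla\varphi$ is Lipschitz and $J=\nabla T$ satisfies $mI\preceq J\preceq LI$ almost everywhere.
3. Both laws are centered, and $\mathrm{Cov}(\alpha)=I$.

This follows Assumption A.5 of WZG. We omit their requirement that $\mathbb E[\langle\theta,T(X)\rangle\mid\langle\theta,X\rangle=u]$ be nondecreasing in $u$. We also center the target, which does not change the deficit.

The map $T-\mathrm{id}$ multiplies distances by factors in $[m-1,L-1]$. Applying this to two independent copies of $X$ gives
$$(m-1)^2k\le W\le(L-1)^2k. \tag{1}$$

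**Anisotropy classes.** Write $J^\circ=J-(\operatorname{tr}J/k)I$. The anisotropy of WZG is
$$\delta(J)=\frac{\|J^\circ\|_F^2}{\|J\|_F^2},\qquad \bar\delta=\mathbb E\,\delta(J(X)).$$
We consider two classes of pairs satisfying Assumption 2.1.

- The *average* class $\mathcal A(\delta)$ requires $\bar\delta\le\delta$.
- The *uniform* class $\mathcal U(\delta)$ requires $\|J-\lambda I\|_{\rm op}\le\lambda\sqrt\delta$ almost everywhere, for some constant $\lambda\in[m,L]$.

Since $\delta(J)$ is the squared sine of the angle between $J$ and $I$, we have $\mathcal U(\delta)\subset\mathcal A(\delta)$. For $\delta=1$, both are the whole regular class. A subscript, as in $\mathcal A_\alpha(\delta)$, fixes the source, which the estimator then knows.

**Minimax risk.** We observe independent samples of size $n$ from $\alpha$ and from $\beta$. Define
$$\mathfrak M_n(\mathcal C)=\inf_{\widehat W}\sup_{(\alpha,\beta)\in\mathcal C}\frac{\mathbb E|\widehat W-W|}{W},\qquad \rho_{n,k}=\frac{\log(ek/\log n)}{\log n}.$$
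All statistical results concern the range
$$k\ge k_0,\qquad k\le n\le e^{k/500},\qquad n^{-1/4}\le\delta\le1. \tag{R}$$

## 3 Theoretical Analysis: Limits of Residual Certificates

We first find what slicing loses at the population level. We then compare that loss with the best possible estimator.

### 3.1 A Sharp Linear Bound on the Deficit

**Theorem 3.1 (Linear deficit bound).** Under parts 1 and 2 of Assumption 2.1,
$$\mathsf{Def}_k(\alpha,\beta)\le\frac{k}{(k+2)\,am}\,\mathbb E\|J^\circ(X)\|_F^2. \tag{2}$$
The constant is optimal for every $k,a,m$. If part 3 also holds, then
$$\frac{\mathsf{Def}_k(\alpha,\beta)}{W}\le\frac{L^2}{am(m-1)^2}\,\bar\delta .$$
For $\alpha=\gamma$ and every admissible linear $T$, this ratio is at least $c\bar\delta$.

### 3.2 Concentration Does Not Replace Log-Concavity

The finite-sample theory of WZG assumes only a transport inequality. One might hope that the bias bound needs no more. It fails even under a log-Sobolev inequality, which is stronger.

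**Theorem 3.2 (Small anisotropy with a large deficit).** For every $k\ge2$ and $\varepsilon_0>0$, there is an absolutely continuous pair satisfying parts 2 and 3 of Assumption 2.1, with $T$ smooth, such that
$$\mathrm{Ent}_\alpha(f^2)\le40\int\|\nabla f\|^2d\alpha\quad\text{for all smooth }f,$$
$$\bar\delta\le\varepsilon_0,\qquad \frac{\mathsf{Def}_k(\alpha,\beta)}W\ge\frac{(L-m)^2}{10L(L-1)^2}.$$

In the plane, the source is a fine weave of horizontal and vertical threads. The Jacobian equals $mI$ on most of one family and $LI$ on most of the other. At large scales the map is close to $\mathrm{diag}(m,L)$. We do not claim that this example has monotone regressions.

### 3.3 A Lower Bound for Every Estimator

**Theorem 3.3 (Undetectable transport cost).** Assume (R). There are a Gaussian $\beta_0=N(0,\lambda_0^2I)$ with $\lambda_0\in[m,L]$ and a prior $\Pi$ on targets such that:

1. For $\Pi$-almost every $\beta$, the pair $(\gamma,\beta)$ lies in $\mathcal U(\delta)$, has a smooth Brenier map, and satisfies
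$$W_2^2(\gamma,\beta)\ge W_2^2(\gamma,\beta_0)+c\,\delta\rho_{n,k}\,k .$$
2. The total variation distance between $\beta_0^{\otimes n}$ and $\int\beta^{\otimes n}d\Pi(\beta)$ is at most $1/n$.

Consequently, $\mathfrak M_n(\mathcal U_\gamma(\delta))\ge c\,\delta\rho_{n,k}$.

For a Gaussian source, the regression in direction $\theta$ has derivative $\mathbb E[\theta^\top J\theta\mid\langle\theta,X\rangle]\ge m$. These pairs therefore satisfy every part of Assumption A.5 of WZG.

### 3.4 Matching Finite-Sample Guarantees

Let $\widehat W_{\rm SW}$ be the residual estimator of WZG: $k$ times the average empirical one-dimensional cost over $M\ge\sqrt n$ independent uniform directions.

**Theorem 3.4 (Minimax rates).** Assume (R).

1. On $\mathcal A(\delta)$, the expected relative error of $\widehat W_{\rm SW}$ is at most $C\delta$.
2. With both laws unknown, $c\,\delta\rho_{n,k}\le\mathfrak M_n(\mathcal U(\delta))\le C\delta\rho_{n,k}$.
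3. For each admissible known source $\alpha$, $\mathfrak M_n(\mathcal A_\alpha(\delta))\le C\delta\rho_{n,k}$. This order is exact for $\alpha=\gamma$.

For $k\le n\le k^\kappa$ and $k$ large, $\rho_{n,k}\ge1/(2\kappa)$. Slicing is then within a factor $C\kappa$ of the best estimator on $\mathcal A(\delta)$, whether or not the source is known.

Part 2 also determines the sample complexity. For fixed $\delta$ and $\epsilon\le c\delta$, relative error $\epsilon$ on $\mathcal U(\delta)$ takes $k^{\Theta(\delta/\epsilon)}$ samples as $k\to\infty$. The estimator attaining this rate searches a large finite set of dual potentials and is not computationally efficient.

### 3.5 Application to Causal Partial Identification

Consider one stratum of a randomized experiment with $n$ units per arm. The sharp lower endpoint for $\mathbb E\|Y(1)-Y(0)\|^2$ is the transport cost between the two outcome laws.

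**Corollary 3.5 (Limit on certification).** Assume (R). Consider the extended spiked transport model of WZG (their Assumption 3.5) on $\mathbb R^{r+k}$, with residual pair in $\mathcal U(\delta)$. Let $\widehat{\rm LB}$ be any lower confidence bound for the endpoint with coverage $1-p$ on this model. On some instance, $\widehat{\rm LB}$ falls short of the endpoint by at least $c\,\delta\rho_{n,k}k$ with probability at least $1-p-1/n$. This holds even if the control law, the signal subspace and the signal laws are known.

## 4 Conclusion

The anisotropy bound for the CSS residual improves from $\sqrt{\bar\delta}$ to $\bar\delta$. In the range (R), no estimator improves on this order at polynomial sample sizes, and larger samples gain at most the factor $\rho_{n,k}$.

One case remains open. For an unknown source with only an average anisotropy bound, our results give
$$c\,\delta\rho_{n,k}\le\mathfrak M_n(\mathcal A(\delta))\le C\min\{\delta,\rho_{n,k}\}.$$
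These orders agree when $\delta$ is fixed or $n$ is polynomial in $k$, but not when $\delta$ and $\rho_{n,k}$ both vanish.

## A Proofs for Section 3

### A.1 Auxiliary Results

We use the following known facts.

**(F1) Brascamp–Lieb (1976).** If $e^{-H}$ is a probability density with $H\in C^2$ and $\nabla^2H\succ0$, then $\operatorname{Var}f\le\mathbb E\langle(\nabla^2H)^{-1}\nabla f,\nabla f\rangle$ for square-integrable $f\in C^1$.

**(F2) Caffarelli (2000).** A probability measure with a log-concave density relative to a nondegenerate Gaussian law is the image of that law under a 1-Lipschitz map.

**(F3) Gaussian suprema.** Let $G$ be standard Gaussian in a Euclidean space $\mathbb H$. Let $F$ be a $b$-Lipschitz map from a subset of the radius-$R$ ball of $\mathbb R^p$ into $\mathbb H$, with $\|F\|\le bR$. Sudakov–Fernique comparison and Gaussian concentration give
$$\mathbb P\big(\sup_z|\langle G,F(z)\rangle|>bR(\sqrt p+t)\big)\le2e^{-t^2/2}.$$

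**(F4) Log-Sobolev facts** (Bakry, Gentil and Ledoux, 2014). The law $\gamma$ conditioned on a cube satisfies $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$ and $\mathrm{Ent}(f^2)\le2\mathbb E\|\nabla f\|^2$. Under any probability measure, Rothaus's lemma gives $\mathrm{Ent}((f+b)^2)\le\mathrm{Ent}(f^2)+2\mathbb Ef^2$ for centered $f$ and constant $b$.

**(F5) Fournier–Guillin (2015).** For a law $\mu$ on $\mathbb R$ with sixth moment at most $B$, the empirical measure satisfies $\mathbb EW_2^2(\mu_n,\mu)\le C_Bn^{-1/2}$.

We also use the spherical moment identity from the appendix of WZG. For symmetric $A$,
$$\mathbb E_\theta\big[\|A\theta\|^2-(\theta^\top A\theta)^2\big]=\frac{\|A^\circ\|_F^2}{k+2}. \tag{3}$$

**Lemma A.1 (Semi-dual bound).** Let $\psi$ be $m$-strongly convex with Lipschitz gradient, and set
$$D(\psi)=\int(\|x\|^2-2\psi)\,d\alpha+\int(\|y\|^2-2\psi^*)\,d\beta .$$
In any dimension, and for any coupling $(X,Y)$ of laws $\alpha,\beta$ with finite second moments,
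$$D(\psi)\le W_2^2(\alpha,\beta)\le\mathbb E\|X-Y\|^2\le D(\psi)+\tfrac1m\mathbb E\|Y-\nabla\psi(X)\|^2 .$$

*Proof.* We have $\mathbb E\|X-Y\|^2-D(\psi)=2\mathbb E[\psi(X)+\psi^*(Y)-\langle X,Y\rangle]$. The bracket is nonnegative for every coupling. By strong convexity it is at most
$$\sup_z\Big\{\langle Y-\nabla\psi(X),z\rangle-\tfrac m2\|z\|^2\Big\}=\frac{\|Y-\nabla\psi(X)\|^2}{2m}.\qquad\square$$

### A.2 Proof of Theorem 3.1

The key step is to average the derivative of the projected map, instead of the map itself.

**Lemma A.2.** Let $X=(U,Z)\in\mathbb R\times\mathbb R^{k-1}$ satisfy part 1 of Assumption 2.1. Let $f$ be Lipschitz with $m\le\partial_1f\le L$. There is a Lipschitz $g$ with $m\le g'\le L$ and
$$\mathbb E(f(X)-g(U))^2\le a^{-1}\mathbb E\|\nabla_zf(X)\|^2 .$$

*Proof.* First suppose that $f$ is smooth and $\nabla^2V$ is bounded, which justifies differentiation under the integral. Let $e^{-H}$ be the density of $U$, and let a subscript $u$ denote conditioning on $U=u$. Put $V_1=\partial_1V$, $\bar f(u)=\mathbb E_uf$ and $b(u)=\operatorname{Cov}_u(f,V_1)$. Then
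$$H''=\mathbb E_uV_{11}-\operatorname{Var}_uV_1,\qquad \bar f'=\mathbb E_u\partial_1f-b .$$
For $t\in\mathbb R$, apply (F1) on the fiber:
$$\begin{aligned}\operatorname{Var}_u(f+tV_1)&\le\mathbb E_u\sup_w\big\{2\langle\nabla_zf+t\nabla_zV_1,w\rangle-w^\top\nabla_z^2V\,w\big\}\\&\le t^2(\mathbb E_uV_{11}-a)+a^{-1}\mathbb E_u\|\nabla_zf\|^2 .\end{aligned}$$
The second line uses $\nabla^2V\succeq aI$ on the vector $(t,-w)$. Comparing the coefficients of $t^2$ gives $H''\ge a$. Dropping $-at^2$ and taking $t=b/H''$ gives
$$\operatorname{Var}_uf+b^2/H''\le a^{-1}\mathbb E_u\|\nabla_zf\|^2 .$$
Define $g$ by $g'(u)=\mathbb E_u\partial_1f$ and $\mathbb Eg(U)=\mathbb Ef$. Then $(\bar f-g)'=-b$, so (F1) for $U$ yields
$$\mathbb E(f-g(U))^2=\mathbb E\operatorname{Var}_Uf+\operatorname{Var}\big((\bar f-g)(U)\big)\le\mathbb E\big[\operatorname{Var}_Uf+b^2/H''\big].$$
This proves the regular case.

In general, mollify $f$ and replace the convex function $V-\frac a2\|x\|^2$ by mollified Moreau envelopes. These have bounded Hessians and a common affine minorant. The normalized densities converge pointwise under a common Gaussian bound, and the gradients of the mollified $f$ converge boundedly almost everywhere. The resulting functions $g$ are $L$-Lipschitz with bounded means. Arzelà–Ascoli and dominated convergence finish the proof. $\square$

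*Proof of Theorem 3.1.* Fix $\theta$ and apply Lemma A.2 with $U=\langle\theta,X\rangle$ and $f=\langle\theta,T\rangle$. Then apply Lemma A.1 in dimension one with $\psi'=g$. This gives
$$\mathbb E\langle\theta,T(X)-X\rangle^2-W_2^2(\alpha_\theta,\beta_\theta)\le\frac1{am}\mathbb E\big[\|J\theta\|^2-(\theta^\top J\theta)^2\big].$$
Average over $\theta$, multiply by $k$ and use (3) to obtain (2). The relative bound follows from (1) and $\|J^\circ\|_F^2\le kL^2\delta(J)$.

For sharpness, let $\alpha=N(0,I/a)$ and $T(x)=Ax$. The projected cost is $(\|A\theta\|-1)^2/a$, so by (3)
$$\mathsf{Def}_k=\frac{2k}a\,\mathbb E_\theta\big[\|A\theta\|-\theta^\top A\theta\big]\ge\frac{k\,\|A^\circ\|_F^2}{(k+2)\,a\,\|A\|_{\rm op}}. \tag{4}$$
Letting a nonscalar $A\succeq mI$ tend to $mI$ shows that the constant in (2) is optimal. For $\alpha=\gamma$, combine (4), (1) and $\|A^\circ\|_F^2\ge km^2\bar\delta$. $\square$

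### A.3 Proof of Theorem 3.2

*Step 1: construction.* Write $x=(x',x'')\in\mathbb R^{k_1}\times\mathbb R^{k_2}$, with $k_1=\lfloor k/2\rfloor$ and $k_2=\lceil k/2\rceil$. We choose $R$ large and $\varepsilon\le1/2$ small, and then $N$ large.

Let $\chi:\mathbb R\to[0,1]$ be smooth, even and 1-periodic. Take it equal to 1 near the integers, with support of length at most $\varepsilon/k$ per period. Let $b\ge0$ be smooth, even and 1-periodic, with mean 1 and support in $\{\chi=1\}$.

Let $\tau$ be $N(0,1)$ conditioned on $[-R,R]$, and let $\tau_N$ be the probability measure proportional to $b(Nt)\,\tau(dt)$. Put $\upsilon=\tau^{\otimes k}$ and
$$\alpha_N=\tfrac{1-\varepsilon}2\,\tau^{\otimes k_1}\otimes\tau_N^{\otimes k_2}+\tfrac{1-\varepsilon}2\,\tau_N^{\otimes k_1}\otimes\tau^{\otimes k_2}+\varepsilon\upsilon .$$
Let $T$ act coordinatewise, with $T(0)=0$ and
$$T_i'(t)=\begin{cases}m+(L-m)\chi(Nt),&i\le k_1,\\ L-(L-m)\chi(Nt),&i>k_1.\end{cases}$$
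It is a smooth odd gradient with $mI\preceq J\preceq LI$.

*Step 2: anisotropy and deficit.* Under the first component of $\alpha_N$, we have $J=mI$ unless $\chi(Nx_i)\ne0$ for some $i\le k_1$. That event has probability at most $\varepsilon+o(1)$ as $N\to\infty$. The second component behaves in the same way with $J=LI$. Hence $\bar\delta\le3\varepsilon$ for large $N$.

Let $A=\mathrm{diag}(mI_{k_1},LI_{k_2})$. Then $|T_i(t)-A_{ii}t|\le(L-m)(\varepsilon|t|+1/N)$. Also $d\tau_N/d\tau\to1$ weak-$*$ in $L^\infty$. Thus $(\alpha_N,T_\#\alpha_N)$ can be made arbitrarily close to $(\gamma,A_\#\gamma)$ in $W_2$. The deficit is continuous in $W_2$, and (4) gives
$$\mathsf{Def}_k(\gamma,A_\#\gamma)\ge\frac{k_1k_2(L-m)^2}{(k+2)L}\ge\frac{k(L-m)^2}{8L}.$$

*Step 3: the log-Sobolev constant.* Fix $R$ and $\varepsilon$. Take any sequence of smooth $f_N$ with $\int f_N\,d\alpha_N=0$ and $\int\|\nabla f_N\|^2d\alpha_N=1$. On the cube, the densities of $\alpha_N$ lie between two positive constants independent of $N$. So $(f_N)$ is bounded in $H^1$. By Rellich's theorem, a subsequence converges in some $L^p$, $p>2$, to a function $f\in H^1$. Since $d\alpha_N/d\upsilon\to1$ weak-$*$, the mean, second moment and entropy converge to those of $f$ under $\upsilon$.

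Let $w_N(x'')$ be the density of $\tau_N^{\otimes k_2}$ relative to $\tau^{\otimes k_2}$, so that $\alpha_N\ge\frac14w_N\upsilon$. Let $\xi$ be a smooth $\mathbb R^{k_1}$-valued field supported inside the cube. Since $w_N$ does not depend on $x'$, integration by parts gives
$$\int f_N(\langle x',\xi\rangle-\operatorname{div}_{x'}\xi)\,w_N\,d\upsilon=\int\langle\nabla_{x'}f_N,\xi\rangle\, w_N\,d\upsilon\le2\Big(\int\|\xi\|^2w_N\,d\upsilon\Big)^{1/2}.$$
Passing to the limit gives $\int\|\nabla_{x'}f\|^2d\upsilon\le4$. The same holds for $x''$. By (F4),
$$\limsup_N\Big[\mathrm{Ent}_{\alpha_N}(f_N^2)+2\int f_N^2\,d\alpha_N\Big]\le32 .$$
The sequence was arbitrary, so Rothaus's lemma bounds the log-Sobolev constant by 33 for large $N$.

Finally, $\alpha_N$ is invariant under coordinate sign changes and has identical marginals. Its covariance is therefore $s^2I$, with $s$ as close to 1 as desired. Dilating both laws by $1/s$ whitens the source and preserves the law of $J$. Together with (1), this gives the stated constants. $\square$

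### A.4 Proof of Theorem 3.3

Write $\rho=\rho_{n,k}$ and $\Lambda=\log(ek/\log n)$. Under (R), $\Lambda\ge7$ and $\rho\le1$. Set
$$j=2\lceil16/\rho\rceil,\qquad q=j+2,\qquad \lambda=\tfrac{m+L}2,\qquad \eta=\tfrac{L-m}2\sqrt\delta .$$
Since $j\le34/\rho$, we have $k/(2j)\ge\Lambda e^{\Lambda-1}/68\ge e^{\Lambda/2}$. Therefore
$$q\le\min\{k,36/\rho\},\qquad(2j/k)^j\le n^{-16}. \tag{5}$$

Regard $\mathbb H=\mathbb C\otimes(\mathbb R^k)^{\otimes q}$ as a real Euclidean space. With $\hat x=x/\|x\|$ and $\omega=\sqrt{q-1}$, define
$$\Psi(x)=q^{-1/2}\,\|x\|^{1+\mathrm i\omega}\,\hat x^{\otimes q},\qquad\Psi(0)=0 .$$
Let $G$ be standard Gaussian in $\mathbb H$. On each sphere, $\langle G,\Psi\rangle$ is a multiple of the spherical $q$-spin field of statistical physics. The radial phase makes its gradient exactly isotropic.

**Lemma A.3 (Geometry of the field).** The map $\Psi$ is even and 1-Lipschitz. For $x,y\ne0$:

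1. $D\Psi(x)$ is a linear isometry.
2. $\|D\Psi(x)^\top D\Psi(y)\|_{\rm op}\le4q\,|\langle\hat x,\hat y\rangle|^{q-2}$.
3. $\|D^s\Psi(x)\|\le C(\sqrt q/\|x\|)^{s-1}$ for $s=2,3$, with $C$ universal.

*Proof.* Evenness holds because $q$ is even. Write $v=\langle v,\hat x\rangle\hat x+v_\perp$. Then
$$D\Psi(x)v=\frac{\|x\|^{\mathrm i\omega}}{\sqrt q}\Big[(1+\mathrm i\omega)\langle v,\hat x\rangle\,\hat x^{\otimes q}+\sum_{l=1}^q\hat x^{\otimes(l-1)}\otimes v_\perp\otimes\hat x^{\otimes(q-l)}\Big].$$
The terms are orthogonal and $1+\omega^2=q$. This proves part 1 and the Lipschitz bound.

Each inner product of a term at $x$ with a term at $y$ contains at least $q-2$ factors $\langle\hat x,\hat y\rangle$. Since $(\sqrt q+q)^2/q\le4q$, part 2 follows.

For part 3, write the two real components of $\Psi$ as
$$q^{-1/2}\,r\,\big(\cos(\omega\log r),\ \sin(\omega\log r)\big)\,(z/r)^{\otimes q},\qquad r=\Big(\sum_l z_l^2\Big)^{1/2}.$$
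They are holomorphic in $z=x+\mathrm iy$ on the region $\|y\|<\|x\|/(2\sqrt q)$. There,
$$\|x\|^2-\|y\|^2\le|r|^2\le\|z\|^2,\qquad|\arg r|\le q^{-1/2}.$$
So $(\|z\|/|r|)^q$ and the trigonometric factors are bounded by universal constants, and the extension has norm at most $C\|x\|/\sqrt q$. Cauchy's estimates on the complex ball of radius $\|x\|/(4\sqrt q)$ about a real point $x$ give part 3. $\square$

**Lemma A.4 (A global quadratic bound at a fixed point).** There is a universal $C_0\ge1$ with the following property. For each $x$ with $\|x\|\ge\sqrt k/2$, with probability at least $1-5e^{-2k}$,
$$|\langle G,\Psi(x+z)-\Psi(x)-D\Psi(x)z\rangle|\le C_0\sqrt q\,\|z\|^2\quad\text{for all }z\in\mathbb R^k .$$

*Proof.* Put $\ell=\|x\|/\sqrt q\le\|x\|/2$. By Lemma A.3, the map $(u,v)\mapsto D^2\Psi(x+\ell u)[v,v]$ on $\|u\|,\|v\|\le1$ has norm and Lipschitz constant at most $C/\ell$. Apply (F3) with $t=2\sqrt k$. Except with probability $2e^{-2k}$, the Hessian of $\langle G,\Psi\rangle$ has norm at most $C\sqrt k/\ell$ on $B(x,\ell)$. Taylor's theorem then handles $\|z\|\le\ell$.

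The map $z\mapsto\Psi(x+z)-\Psi(x)-D\Psi(x)z$ is 2-Lipschitz and vanishes at 0. For each integer $s\ge1$, apply (F3) with $R=2^s\ell$ and $t=2^s\sqrt k$. On $2^{s-1}\ell\le\|z\|\le2^s\ell$, this bounds the remainder by
$$4^{s+1}\ell\sqrt k\le16\,\|z\|^2\sqrt k/\ell .$$
The failure probabilities sum to at most $3e^{-2k}$. Finally, $\sqrt k/\ell\le2\sqrt q$. $\square$

Set
$$\sigma=\frac{\eta}{2C_0\sqrt q},\qquad h=\sigma\langle G,\Psi\rangle .$$
By (5), $\sigma^2\ge c\delta\rho$. Call $x\ne0$ *good* if $P_x^-\le h\le P_x^+$ everywhere, where
$$P_x^\pm(y)=h(x)+\langle\nabla h(x),y-x\rangle\pm\tfrac\eta2\|y-x\|^2 .$$
Let $X\sim\gamma$ be independent of $G$. Lemma A.4 and the Chernoff bound $\mathbb P(\|X\|<\sqrt k/2)\le e^{-0.3k}$ give
$$\mathbb P(X\text{ is not good})\le e^{-k/4}. \tag{6}$$

We now enforce the Hessian bound everywhere, without changing the gradient at good points. The device is a double envelope, as in Lasry and Lions (1986) and Azagra, Le Gruyer and Mudarra (2018).

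**Lemma A.5 (Repair).** Let $Q=\frac\eta2\|\cdot\|^2$, let conv denote the convex envelope, and set
$$g=Q-\operatorname{conv}(Q-h),\qquad\tilde h=\operatorname{conv}(g+Q)-Q .$$
For every $G$, the function $\tilde h$ is even, $\nabla\tilde h$ is $\eta$-Lipschitz, and $\nabla\tilde h=\nabla h$ at every good point.

*Proof.* Both envelopes are finite, because $h$ is Lipschitz and $g\ge h$. Both preserve evenness.

The function $F=g+Q$ is $2Q$ minus a convex function. Hence
$$F(y+z)+F(y-z)-2F(y)\le2\eta\|z\|^2 .$$
Translating each convex combination representing $y$ by $\pm z$ shows that $\operatorname{conv}F$ obeys the same inequality. Being also convex, it is $C^{1,1}$ with Hessian between $0$ and $2\eta I$. Thus $-\eta I\preceq\nabla^2\tilde h\preceq\eta I$.

Let $x$ be good. Then $Q-P_x^+$ is an affine minorant of $Q-h$, so $\tilde h\le g\le P_x^+$. Likewise, $P_x^-+Q$ is an affine minorant of $g+Q$, so $\tilde h\ge P_x^-$. The two paraboloids touch at $x$, which forces $\nabla\tilde h(x)=\nabla h(x)$. $\square$

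The envelopes can be computed by biconjugation over rational points, so $\tilde h$ is measurable in $G$.

*Proof of Theorem 3.3.* Define
$$T_G(x)=\lambda x+\nabla\tilde h(x),\qquad\beta_G=(T_G)_\#\gamma,\qquad\lambda_0=\sqrt{\lambda^2+\sigma^2}\in[m,L].$$
By Lemma A.5, $T_G$ is an odd Brenier map and $(\gamma,\beta_G)\in\mathcal U(\delta)$ for every $G$.

*Step 1: indistinguishability.* Let $X_1,\dots,X_n$ be independent with law $\gamma$. Given these points, $(\nabla h(X_i)/\sigma)_{i\le n}$ is a centered Gaussian vector with covariance $I+E$. By Lemma A.3, the diagonal blocks of $E$ vanish. Also
$$\mathbb E\langle\hat X_1,\hat X_2\rangle^{2j}=\prod_{l=0}^{j-1}\frac{1+2l}{k+2l}\le(2j/k)^j .$$
Part 2 of that lemma and (5) therefore give
$$\mathbb E\|E\|_F^2\le16\,n^2kq^2\,n^{-16}\le16\,n^{-11}.$$

We have $\mathrm{TV}(N(0,I+E),N(0,I))\le2\|E\|_F$. This is trivial if $\|E\|_F>1/2$. Otherwise the relative entropy is at most $\|E\|_F^2/2$, and Pinsker's inequality applies.

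Let $Z_i\sim\gamma$ be independent of each other and of everything else. Using (6) and Lemma A.5, we obtain
$$\mathrm{TV}\Big(\big(X_i,\nabla\tilde h(X_i)\big)_{i\le n},\ \big(X_i,\sigma Z_i\big)_{i\le n}\Big)\le ne^{-k/4}+8n^{-11/2}\le n^{-4}. \tag{7}$$
Since $\lambda X_i+\sigma Z_i\sim\beta_0$, it follows that $\mathrm{TV}(\mathbb E_G\beta_G^{\otimes n},\beta_0^{\otimes n})\le n^{-4}$.

*Step 2: separation of the costs.* Put
$$W_G=W_2^2(\gamma,\beta_G),\qquad W_0=W_2^2(\gamma,\beta_0)=(\lambda_0-1)^2k,\qquad w=((\lambda-1)^2+\sigma^2)k .$$
Then
$$w-W_0=2(\lambda_0-\lambda)k\ge\sigma^2k/L .$$
Let $\zeta_i=\|(\lambda-1)X_i+\nabla\tilde h(X_i)\|^2-w$. Because $T_G$ is optimal,
$$\mathbb E_G(W_G-w)^2=\mathbb E\,\zeta_1\zeta_2 .$$
The right side would be zero if each $\nabla\tilde h(X_i)$ were replaced by $\sigma Z_i$. Under either law, $\zeta_1\zeta_2$ has second moment at most $Ck^4$, since $\|\nabla\tilde h(x)\|\le\eta\|x\|$. By (7) and Cauchy–Schwarz, $\mathbb E_G(W_G-w)^2\le Ck^2n^{-2}$.

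Under (R), $\sigma^2\ge cn^{-1/4}/\log n$. Chebyshev's inequality gives
$$\mathbb P\Big(W_G<W_0+\frac{\sigma^2k}{2L}\Big)\le Cn^{-3/2}\log^2n\le\frac1{2n}.$$
Let $\Pi$ be the law of $\beta_G$ conditioned on the complementary event. The total variation distance in part 2 is then at most $n^{-4}+1/(2n)<1/n$.

*Step 3: smoothness.* Convolve $\tilde h$ with a narrow even mollifier. This preserves evenness and the Hessian bounds. As the width tends to zero, the maps converge uniformly in $(x,G)$, so the costs converge uniformly in $G$.

For each $G$, the maps are uniformly bi-Lipschitz and their Jacobians converge boundedly almost everywhere. The change-of-variables formula then shows that the target densities converge in $L^1$. By dominated convergence, parts 1 and 2 hold for a sufficiently small fixed width.

*Step 4: estimation.* Let $\Delta=c\delta\rho k$ be the separation in part 1. By part 2, the test $\{\widehat W\ge W_0+\Delta/2\}$ has error probabilities summing to at least $1-1/n$. Hence $\mathbb E|\widehat W-W|\ge\Delta/8$ for some pair. Divide by the upper bound in (1). $\square$

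### A.5 Proof of Theorem 3.4

The lower bounds follow from Theorem 3.3.

*Step 1: the sliced estimator.* By (F2), $X$ and $T(X)$ are centered $C$-Lipschitz functions of a standard Gaussian vector. Their one-dimensional projections therefore have sixth moments at most $C$. By (F5), the triangle inequality and Cauchy–Schwarz, each empirical projected cost has expected error at most $Cn^{-1/4}$.

The population projected costs are at most $C$, so sampling the directions adds $CM^{-1/2}$. Theorem 3.1 and (1) give relative error at most $C(\delta+n^{-1/4})$. This proves part 1.

If $n\le k^{50}$, then $\rho=\rho_{n,k}\ge1/100$, and parts 2 and 3 follow as well. From now on assume $n>k^{50}$.

*Step 2: reduction to a net.* We will construct a deterministic set $\mathcal N$ of Brenier potentials from the class, with $\log|\mathcal N|\le n^{1/3}$, such that every pair in the class satisfies
$$\min_{\psi\in\mathcal N}\|T-\nabla\psi\|_{L^2(\alpha)}^2\le C\delta\rho k. \tag{8}$$
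Let $\widehat D$ be the empirical version of $D$ from Lemma A.1, and put $\widehat W=\max_{\psi\in\mathcal N}\widehat D(\psi)$. That lemma gives $0\le W-\max_{\mathcal N}D\le C\delta\rho k$.

Normalize $\psi(0)=0$. Centering gives $\|\nabla\psi(0)\|\le L\sqrt k$, so $|\psi(x)|+|\psi^*(x)|\le C(k+\|x\|^2)$. By Gaussian concentration, the summands of $\widehat D$ have subexponential norm at most $Ck$. Bernstein's inequality and a union bound give
$$\mathbb E\max_{\mathcal N}|\widehat D-D|\le Ckn^{-1/3}\le C\delta\rho k .$$
By (1), it remains only to construct $\mathcal N$.

Here we take $q=\lfloor1/(200\rho)\rfloor$, so that $1/(q+1)\le200\rho$ and $q\le\log n$. With $\Lambda\ge7$ as before, the bound $\binom{k+q}q\le(2ek/q)^q$ gives
$$\log\binom{k+q}q\le\frac{\log n}{200}\Big(1+\frac{\log(400\Lambda)}\Lambda\Big)\le\frac{\log n}{90}.$$
This also holds trivially for $q=0$.

In each case below, we assign to every pair a *signature* in a Euclidean ball of radius $C\sqrt k$ and dimension
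$$p\le Ck(q+1)\,\delta^{-1}\binom{k+q}q .$$
Partition the ball into at most $(C\sqrt n)^p$ cells of diameter at most $\sqrt{k/n}$. Form $\mathcal N$ by keeping the potential of one pair from each occupied cell. Then
$$\log|\mathcal N|\le Cn^{1/50+1/4+1/90}\log^2n\le n^{1/3}.$$

*Step 3: unknown source, uniform anisotropy.* By (F2), write $\alpha=S_\#\gamma$, where $S$ is $a^{-1/2}$-Lipschitz. Put $u=T-\lambda\,\mathrm{id}$ and $v=\delta^{-1/2}u\circ S$. Both $S$ and $v$ are centered and $C$-Lipschitz.

Let $P_q$ be the projection in $L^2(\gamma)$ onto polynomials of degree at most $q$. The Hermite expansion gives
$$\|F-P_qF\|_{L^2(\gamma)}^2\le\frac{\mathbb E\|\nabla F\|_F^2}{q+1}\le C\rho k\qquad\text{for }F\in\{S,v\}.$$
Use the signature $(\lambda\sqrt k,P_qS,P_qv)$. For two pairs in the same cell,
$$\begin{aligned}\|T-T'\|_{L^2(\alpha)}&\le|\lambda-\lambda'|\sqrt k+\sqrt\delta\,\|v-v'\|_{L^2(\gamma)}+\|u'\circ S'-u'\circ S\|_{L^2(\gamma)}\\&\le C\sqrt{\delta\rho k}.\end{aligned}$$
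The last step uses that $u'$ is $L\sqrt\delta$-Lipschitz. This proves (8) and part 2.

*Step 4: known source, average anisotropy.* For each $i$, let $B_i$ be the diagonal matrix with $i$th entry $\sqrt\delta$ and all other entries 1. The potential of $B_i^{-1}X$ has Hessian at least $aB_i^2$. By (F2), its law is the image of $N(0,a^{-1}B_i^{-2})$ under a 1-Lipschitz map $S_i$ that does not depend on $T$. Set
$$f_i(x)=T_i\big(B_iS_i(a^{-1/2}B_i^{-1}x)\big).$$
The map $T_i\mapsto f_i$ is a linear isometry from $L^2(\alpha)$ into $L^2(\gamma)$. By the chain rule, the Hermite coefficients of $f_i$ satisfy
$$\sum_\nu\Big(\delta\nu_i+\sum_{l\ne i}\nu_l\Big)\hat f_i(\nu)^2=\mathbb E_\gamma\|B_i\nabla f_i\|^2\le a^{-1}\mathbb E_\alpha\|B_i\nabla T_i\|^2 .$$
The off-diagonal entries of $J$ and $J^\circ$ agree. The right sides therefore sum over $i$ to at most
$$a^{-1}\big(\mathbb E\|J^\circ\|_F^2+\delta kL^2\big)\le C\delta k .$$
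As the signature, keep the coefficients with $\delta\nu_i+\sum_{l\ne i}\nu_l<q+1$. There are at most $\lceil(q+1)/\delta\rceil\binom{k+q}q$ of them for each $i$. The squares of all discarded coefficients sum to at most $C\delta k/(q+1)$. Two maps in the same cell thus satisfy
$$\|T-T'\|_{L^2(\alpha)}^2\le k/n+C\delta\rho k .$$
This proves (8) and part 3. $\square$

### A.6 Proof of Corollary 3.5

Take the product of each pair in Theorem 3.3 with the signal pair $N(0,I_r)$, $N(0,(L+1)^2I_r)$. The signal displacement has second-moment matrix $L^2I_r$. The residual displacement is centered and $(L-1)$-Lipschitz, so the Gaussian Poincaré inequality bounds its second-moment matrix by $(L-1)^2I_k$. The eigengap condition of WZG therefore holds.

Costs add over products, and the common factor does not change total variation. Under $\beta_0$, coverage gives $\widehat{\rm LB}\le rL^2+W_0$ with probability at least $1-p$. By part 2 of Theorem 3.3, the same event has probability at least $1-p-1/n$ for some target satisfying part 1. For that target, the endpoint is at least $rL^2+W_0+c\,\delta\rho_{n,k}k$. $\square$
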